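\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{discussion}[theorem]{Discussion}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tE}{\widetilde{\mathcal{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\USA}{\mathit{USA}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
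\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Convex expectations hidden in a transport operator]{Convex Expectations Hidden in a\\ Linear Transport Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Criens and Kupper identified Markovian sublinear expectations with stochastic control problems when the semigroup is continuous and the generator is a Bellman operator with Lipschitz coefficients. We show that, in dimension at least two, the Lipschitz condition on the drift can be replaced by a concave modulus of continuity exactly when Osgood's condition holds, and that beyond this condition the failure is universal. Given a non-Osgood modulus and a gauge for the continuity of paths, we construct one bounded vector field $b$ on $\R^{1+d}$ with that modulus and the following property. Every Feller convex expectation on $\R^d$ with the given gauge becomes, after adding a time coordinate and making small changes of clock and coordinates, a Feller convex expectation with generator $\langle b,\nabla\rangle$ on smooth functions. This map is an order embedding. In particular, a planar ordinary differential equation carries a copy of $G$-Brownian motion, and this copy is not the value function of any relaxed control problem with bounded coefficients. We also find the threshold on the H\"older scale. If the generator is $\langle b,\nabla\rangle$ with bounded $b\in C^\beta$ and the semigroup maps Lipschitz functions into $C^\gamma$, locally uniformly in time, then a Feller convex expectation must be a supremum over deterministic paths when $\beta+2\gamma\geq1$. For $\beta+2\gamma<1$ this fails in the plane.

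\smallskip\noindent
\emph{Key words:} Convex expectation, Feller semigroup, pointwise generator, relaxed control problem, Osgood condition, time change

\smallskip\noindent
\emph{AMS 2020 Subject Classification:} Primary 60G65; 60J35; 93E20 Secondary 34A12; 47H20; 49L25
\end{abstract}

\maketitle

\section{Introduction}

The two equations
\[
\partial_t u=\max_{a\in[a_*,a^*]}\frac a2\,\partial_x^2u
\qquad\text{and}\qquad
\partial_tu=\langle b,\nabla u\rangle
\]
appear to describe opposite situations. The first belongs to Peng's $G$-Brownian motion \cite{Peng}, which is random and has an uncertain law. The second belongs to the ordinary differential equation $\dot z=b(z)$, in which there is neither noise nor a parameter to choose.

For Lipschitz coefficients, the equation does determine the dynamics. Criens and Kupper \cite[Theorem~4.8]{CK} proved that a Markovian sublinear expectation with a continuous semigroup, whose generator is a Bellman operator with bounded Lipschitz coefficients, is the value function of the associated control problem on the whole path space. They also observed that the value function can be discontinuous for Peano's drift \cite[Discussion~4.9(c)]{CK}. Two questions remain. Which modulus of continuity is needed? And when it is missing, which convex expectations with continuous semigroups can share one generator?

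\smallskip
We have three \emph{main results}. The first and central one is an embedding theorem (Theorem~\ref{thm:embed}). Let $\varrho$ be a concave modulus that violates Osgood's condition
\begin{equation}\label{eq:osgood}
\int_0^1\frac{dy}{\varrho(y)}=\infty,
\end{equation}
for instance $\varrho(y)=y\log^2(1/y)$ near zero. Fix also a gauge for the continuity of paths, for instance H\"older continuity of order $1/3$. We construct a bounded vector field $b$ on $\R^{1+d}$ with modulus $\varrho$, a homeomorphism $\Psi$ and a non-anticipative clock $s$ such that
\[
t\mapsto\Psi\big(r+t,\,w(s(t))\big)
\]
solves $\dot z=b(z)$ for \emph{every} path $w$ in $\R^d$ with that gauge. Both $\Psi$ and $s$ can be taken close to the identity. This transformation turns each Feller convex expectation with the given gauge into a Feller convex expectation with generator $\langle b,\nabla\rangle$, and it preserves and reflects the order. Thus one linear first order operator generates, simultaneously, copies of all controlled diffusions in $\R^d$ with bounded Lipschitz coefficients and of all their entropic risk measures. Every Feller convex expectation with continuous paths has a gauge, so each of them is hidden behind some such $b$.

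The second result (Theorem~\ref{thm:osgood}) says that, in dimension at least two, \cite[Theorem~4.8]{CK} extends to drifts with modulus $\varrho$ if and only if \eqref{eq:osgood} holds. The failure cannot be repaired by choosing another control problem. The copy of $G$-Brownian motion is not the value function of any relaxed control problem with bounded coefficients, even with path-dependent coefficients and running cost (Proposition~\ref{prop:nocontrol}). Hence the abstract penalty function of \cite[Theorem~2.6]{CK} cannot in general be upgraded to a running cost, even for Feller expectations with $C^1$ paths.

The third result (Theorem~\ref{thm:holder}) shows how much regularity of the semigroup makes up for roughness of the generator. Let $b$ be bounded and $\beta$-H\"older. Consider a Feller convex expectation with generator $\langle b,\nabla\rangle$ whose semigroup maps bounded Lipschitz functions to $\gamma$-H\"older functions, locally uniformly in time. If $\beta+\gamma>1$, it is the flow of $b$. If $\beta+2\gamma\geq1$, it is the value of a variational problem over deterministic paths. These conclusions fail for $\beta+\gamma<1$ and for $\beta+2\gamma<1$, respectively.

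\smallskip
Among the \emph{related literature}, the closest predecessor of our construction is Salisbury's increasing diffusion \cite{Sal}. Answering a question of \c{C}inlar and Jacod \cite{CJ}, he found a continuous strong Markov process of finite variation in the plane that is not deterministic. The idea of applying a function of space and time to a time-changed process is his. We carry it out path by path, with one field of prescribed modulus for all processes at once, and in a way that keeps the Feller property. For sublinear semigroups with a prescribed generator, the most complete theory we know of is due to Park, Criens and Park \cite{PCP}. They construct the greatest such semigroup, describe the others by stable subfamilies of laws, and give examples of non-uniqueness. Our embedding shows how large this class can be. Section~\ref{sec:related} contains further comparisons.

\smallskip
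Section~\ref{sec:feller} introduces Feller convex expectations and their time changes. The embedding theorem is proved in Section~\ref{sec:embed} and applied to control representations in Section~\ref{sec:control}. Section~\ref{sec:holder} treats the H\"older scale. The viscosity arguments are collected in an appendix.

\section{Feller convex expectations and time changes}\label{sec:feller}

\subsection{The setting}
Let $W_n:=C(\R_+;\R^n)$, with the local uniform topology, coordinate process $X$ and natural filtration $(\cF_t)$. We write $\USA_b(W_n)$ for the bounded upper semianalytic functions and $\|\cdot\|$ for the supremum norm. The concatenation
\[
(w\oplus_tw')(u):=w(u\wedge t)+w'((u-t)^+)-w'(0)
\]
is continuous in $(w,t,w')$.

A functional $\Phi\colon\USA_b(W_n)\to\R$ is called \emph{regular} if it is increasing, convex, constant preserving, continuous from below, and continuous along decreasing sequences from $C_b(W_n)$. By \cite[Theorem~2.6, Remark~2.7]{Bartl}, applied with the trivial $\sigma$-field, this holds if and only if
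\[
\Phi(\varphi)=\sup_P\big(E^P[\varphi]-\alpha(P)\big)
\]
for a convex function $\alpha$ on the probability measures that has compact sublevel sets and infimum zero. In this case,
\begin{equation}\label{eq:dual}
\alpha(P)=\sup_{\varphi\in C_b(W_n)}\big(E^P[\varphi]-\Phi(\varphi)\big).
\end{equation}
In particular, a regular functional is determined by its values on $C_b(W_n)$.

\begin{definition}\label{def:feller}
A \emph{Feller convex expectation on $\R^n$} is a family $\cE=(\cE^x)_{x\in\R^n}$ such that:
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item\label{F1} $\cE^x$ is regular, and its penalty $\alpha(x,P)$ is finite only if $P(X_0=x)=1$.
\item\label{F2} $x\mapsto\cE^x(\varphi)$ is continuous for every $\varphi\in C_b(W_n)$.
\item\label{F3} $\cE^x(\varphi)=\cE^x(\cE_t\varphi)$ for all $t\geq0$ and $\varphi\in C_b(W_n)$, where $\cE_t\varphi(w):=\cE^{w(t)}(\varphi(w\oplus_t\cdot\,))$.
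\end{enumerate}
Its semigroup is $T_tf(x):=\cE^x(f(X_t))$. We say that $\cE$ \emph{has generator} $H$ if $(T_tf-f)/t\to Hf$ pointwise as $t\searrow0$, for all $f\in C_b^\infty(\R^n)$. It is \emph{carried by} a set of paths if this set has full measure whenever $\alpha(x,P)<\infty$.
\end{definition}

If $\|\varphi\|,\|\varphi'\|\leq m$, measures with penalty above $2m+1$ do not contribute to the suprema. Hence, for compact $K\subset W_n$,
\begin{equation}\label{eq:basic}
|\cE^x(\varphi)-\cE^x(\varphi')|\leq\sup_K|\varphi-\varphi'|+2m\sup\big\{P(K^c)\colon\alpha(x,P)\leq2m+1\big\}.
\end{equation}

\begin{lemma}\label{lem:basic}
Under \ref{F1} and \ref{F2}, the sets $\cP_c:=\{P\colon\alpha(x,P)\leq c\text{ for some }|x|\leq c\}$ are tight. The map $(t,w)\mapsto\cE_t\varphi(w)$ is continuous for $\varphi\in C_b(W_n)$ and upper semianalytic for $\varphi\in\USA_b(W_n)$. If \ref{F3} holds, it extends to $\USA_b(W_n)$.
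\end{lemma}

\begin{proof}
Let $\varphi_j\in C_b(W_n)$ decrease to zero and let $a>0$. By Dini's theorem, $\cE^x(a\varphi_j)\to0$ uniformly in $|x|\leq c$. Thus $\limsup_j\sup_{P\in\cP_c}E^P[\varphi_j]\leq c/a$, and the limit is zero. On a Polish space this implies tightness. Continuity of $\cE_t\varphi(w)$ now follows from \eqref{eq:basic} and \ref{F2}. By \eqref{eq:dual}, $\alpha$ is jointly lower semicontinuous, so upper semianalyticity follows from \cite[Propositions~7.47, 7.48]{BS}. Consequently, both sides of \ref{F3} are regular functionals of $\varphi$, which gives the last claim.
\end{proof}

\begin{discussion}\label{disc:CK}
\begin{enumerate}[label=(\alph*)]
\item Read for $t\in\R$ and two-sided paths, the formula for $\cE_t\varphi$ defines a homogeneous convex expectation in the sense of \cite[Definition~2.1]{CK}. By Lemma~\ref{lem:basic}, it is Markovian and continuity preserving in the sense of \cite[Definition~4.1]{CK}, and $(t,x)\mapsto T_tf(x)$ is continuous for $f\in C_b(\R^n)$. Our examples therefore satisfy all regularity hypotheses that \cite[Theorem~4.8]{CK} imposes on the expectation.
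\item \emph{$G$-Brownian motion} with variance interval $[a_*,a^*]\subset(0,\infty)$ is given by $\cE^x(\varphi)=\sup_PE^P[\varphi]$, where $P$ runs through the laws of real continuous martingales with $X_0=x$ whose quadratic variation has a density in $[a_*,a^*]$. It is a Feller convex expectation; see \cite{NVH} for \ref{F3}. Other examples are the sublinear expectations of controlled diffusions with bounded Lipschitz coefficients and their entropic transforms $\eps\log\cE^x(e^{\varphi/\eps})$ from \cite[Sections~4, 5]{CK}. For these, \ref{F2} is the usual stability in the initial value.
\end{enumerate}
\end{discussion}

The next lemma replaces the martingale optimality principle. By compactness, a maximizer $P$ as in its statement always exists.

\begin{lemma}\label{lem:super}
Let $\cE$ be a Feller convex expectation, let $\varphi,\varphi'\in C_b(W_n)$, and suppose that $\cE^x(\varphi)=E^P[\varphi]-\alpha(x,P)$. Then $(\cE_t\varphi'-\cE_t\varphi)_{t\geq0}$ is a $P$-supermartingale.
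\end{lemma}

\begin{proof}
Put $Y_t:=\cE_t\varphi$ and $Y'_t:=\cE_t\varphi'$. For $t<u$ and $\Gamma\in\cF_t$, let $D:=\1_\Gamma(Y'_u-Y_u-Y'_t+Y_t)$. Then $\cE_u(\varphi+D)=Y_u+D$ equals $Y'_u-Y'_t+Y_t$ on $\Gamma$ and $Y_u$ on $\Gamma^c$. Applying $\cE_t$ gives $Y_t$ in both cases. Hence $\cE^x(\varphi+D)=\cE^x(\varphi)$, and the choice of $P$ yields $E^P[D]\leq0$.
\end{proof}

We call $\cE$ \emph{deterministic} if there are functions $I_x\colon W_n\to[0,\infty]$ with
\begin{equation}\label{eq:det}
\cE^x(\varphi)=\sup_{w\in W_n}\big(\varphi(w)-I_x(w)\big),\qquad x\in\R^n,\ \varphi\in\USA_b(W_n).
\end{equation}
The following criterion is a form of Bryc's inverse Varadhan lemma \cite[Theorem~4.4.2]{DZ}.

\begin{lemma}\label{lem:max}
A Feller convex expectation is deterministic if and only if $\cE^x(\varphi\vee\varphi')=\cE^x(\varphi)\vee\cE^x(\varphi')$ for all $x$ and all $\varphi,\varphi'\in C_b(W_n)$.
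\end{lemma}

\begin{proof}
Necessity is clear. Conversely, put $I(w):=\alpha(x,\delta_w)$, so that ``$\geq$'' holds in \eqref{eq:det}. Let $\varphi\in C_b(W_n)$ and $m>\sup(\varphi-I)$. By \eqref{eq:dual}, for every $w$ there is $\chi_w\in C_b(W_n)$ with $\cE^x(\chi_w)=0$ and $\chi_w(w)>\varphi(w)-m$. Given a compact set $K$, the maximum $\chi$ of $0$ and finitely many $\chi_w$ satisfies $\chi>\varphi-m$ on $K$ and $\cE^x(\chi)=0$. The function $\varphi\wedge(\chi+m)$ equals $\varphi$ on $K$, is bounded by $\|\varphi\|+|m|$, and has expectation at most $m$. By \eqref{eq:basic}, $\cE^x(\varphi)\leq m$. This proves \eqref{eq:det} on $C_b(W_n)$. Letting $\varphi$ increase to the lower semicontinuous function $I$ in \eqref{eq:dual} gives $\alpha(x,P)\geq E^P[I]$, and \eqref{eq:det} follows on $\USA_b(W_n)$.
\end{proof}

$G$-Brownian motion is not deterministic, also when $a_*=a^*$. Indeed, if $f$ is the identity truncated at a high level, then $T_1f(0)$ and $T_1(-f)(0)$ are close to zero, whereas $T_1|f|(0)$ is not.

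\subsection{Time changes}
A \emph{gauge} is an increasing homeomorphism $g$ of $\R_+$. For $N\in\N$, let $L_N(w)\in[1,\infty]$ be the least $L\geq1$ such that $|w(u)-w(u')|\leq Lg(|u-u'|)$ for all $u,u'\leq N$. A \emph{box} is a set of the form
\[
K=\{w\colon|w(0)|\leq c_0,\ L_N(w)\leq c_N\text{ for all }N\}
\]
with finite constants $c_N$. Boxes are compact, and their union $W^g$ is a Borel set. The concatenations of paths from two given boxes lie in a third box.

We say that $\cE$ \emph{has gauge $g$} if, for all $c,\delta>0$, there is a box $K$ with $\sup_{P\in\cP_c}P(K^c)\leq\delta$. Then $\cE$ is carried by $W^g$, so it suffices to define test functions there. Every countable family of Feller convex expectations has a common gauge. Indeed, tightness involves only countably many compact sets $K_j$. If $m_{j,N}$ is the modulus of equicontinuity of $K_j$ on $[0,N]$, we may take $g(h)=h+\sum_{j,N}2^{-j-N}(m_{j,N}(h)\wedge1)$. By Kolmogorov's criterion, all examples in Discussion~\ref{disc:CK}(b) have the gauge $h^\chi$ for every $\chi\in(0,1/2)$.

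\begin{lemma}\label{lem:strong}
Let $\cE$ have gauge $g$. Let $\tau\colon W^g\to[0,t]$ be a Borel map such that $\tau(w')=\tau(w)$ whenever $w'=w$ on $[0,\tau(w)]$. If $\varphi$ is bounded, Borel and continuous on every box, then
\[
\cE^x(\varphi)=\cE^x\big(w\mapsto\cE_{\tau(w)}\varphi(w)\big).
\]
\end{lemma}

\begin{proof}
First let $\varphi\in C_b(W_n)$ and $Y_u:=\cE_u\varphi$. Put $u_j:=jt/m$, and let $\tau_m$ be the least $u_j\geq\tau$. The event $\{\tau\leq u_j\}$, and on it the value of $\tau$, depend only on the path up to $u_j$. Hence $\cE_{u_j}(Y_{\tau_m\wedge u_{j+1}})=Y_{\tau_m\wedge u_j}$ on $W^g$, and induction gives $\cE^x(Y_{\tau_m})=\cE^x(\varphi)$. Since $Y_{\tau_m}\to Y_\tau$ uniformly on boxes, \eqref{eq:basic} proves the claim.

For general $\varphi$, fix $\delta>0$. Choose a box $K$ that has probability at least $1-\delta$ whenever $\alpha(x,P)\leq2\|\varphi\|+1$. Choose a box $K'$ with the same property for all starting points $w(u)$ with $w\in K$, $u\leq t$. Let $K''$ be a box containing $K$ and all concatenations of paths from $K$ and $K'$. By Tietze's theorem, $\varphi$ agrees on $K''$ with a continuous function that has the same bound. By \eqref{eq:basic}, replacing $\varphi$ by this function changes either side of the claim by at most $4\delta\|\varphi\|$.
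\end{proof}

\begin{definition}
A Borel function $A\colon\R\times\R^d\to[0,1]$ is an \emph{admissible speed} if the clock equation
\begin{equation}\label{eq:clock}
s(t)=\int_0^tA\big(r+u,w(s(u))\big)\,du,\qquad t\geq0,
\end{equation}
has a unique solution $s_{r,w}$ for every $(r,w)\in\R\times W^g$, and $(r,w)\mapsto s_{r,w}\in W_1$ is continuous on $\R\times K$ for every box $K$. We then write $Z_r(w)(t):=(r+t,w(s_{r,w}(t)))$.
\end{definition}

\begin{proposition}\label{prop:change}
If $\cE$ is a Feller convex expectation on $\R^d$ with gauge $g$ and $A$ is an admissible speed, then $\cE_A^{(r,x)}(\varphi):=\cE^x(\varphi\circ Z_r)$ is a Feller convex expectation on $\R^{1+d}$.
\end{proposition}

\begin{proof}
Let $\tau:=s_{r,w}(t)\leq t$, and let $w'\in W^g$ start at $w(\tau)$. The function $s_{r,w}\oplus_ts_{r+t,w'}$ solves the clock equation for $w\oplus_\tau w'$. By uniqueness, $\tau$ has the property required in Lemma~\ref{lem:strong}, and
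\begin{equation}\label{eq:flow}
Z_r(w\oplus_\tau w')=Z_r(w)\oplus_tZ_{r+t}(w').
\end{equation}
In particular, $s_{r,w}(t)$ depends only on $w(\cdot\wedge t)$. The stopped paths in $W^g$ are covered by countably many boxes, so $\tau$ and $Z_r$ are Borel.

For $\varphi\in C_b(W_{1+d})$, the function $\varphi\circ Z_r$ agrees on any given box with a continuous function that has the same bound. Hence $P\mapsto P\circ Z_r^{-1}$ is continuous on each $\cP_c$. The penalty $Q\mapsto\inf\{\alpha(x,P)\colon P\circ Z_r^{-1}=Q\}$, which represents $\cE_A^{(r,x)}$, is therefore convex with compact sublevel sets and infimum zero. This gives \ref{F1}. The same approximation and \eqref{eq:basic} show that $\cE^x(\varphi\circ Z_r)$ is continuous in $x$. As $\varphi\circ Z_r$ is continuous in $r$ uniformly on boxes, \ref{F2} follows. Finally, \eqref{eq:flow} says that $\cE_\tau(\varphi\circ Z_r)=((\cE_A)_t\varphi)\circ Z_r$, and Lemma~\ref{lem:strong} yields \ref{F3}.
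\end{proof}

\section{An embedding theorem for convex expectations}\label{sec:embed}

A \emph{modulus} is a continuous, concave, nondecreasing function $\varrho\colon\R_+\to\R_+$ that vanishes exactly at zero. A map $b$ is \emph{$\varrho$-continuous} if $|b(z)-b(z')|\leq C\varrho(|z-z'|)$ for some constant $C$.

\begin{theorem}\label{thm:embed}
Let $d\in\N$ and $\eps\in(0,1)$, let $g$ be a gauge, and let $\varrho$ be a modulus that violates \eqref{eq:osgood}. There are a bounded $\varrho$-continuous vector field $b$ on $\R^{1+d}$, a homeomorphism $\Psi$ of $\R^{1+d}$ and an admissible speed, with
\begin{equation}\label{eq:close}
\|\Psi-\operatorname{id}\|\leq\eps,\qquad 0\leq t-s_{r,w}(t)\leq\eps NL_N(w)\quad\text{for }t\leq N,
\end{equation}
such that the following holds. For every Feller convex expectation $\cE$ on $\R^d$ with gauge $g$,
\[
\tE^{\Psi(r,x)}(\varphi):=\cE^x\big(w\mapsto\varphi(\Psi\circ Z_r(w))\big)
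\]
defines a Feller convex expectation on $\R^{1+d}$, and:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\tE$ is carried by the integral curves of $b$ and has generator $\langle b,\nabla\rangle$.
\item For two such expectations, $\cE\leq\cE'$ if and only if $\tE\leq\tE'$.
\item $\tE$ is linear, sublinear or deterministic if and only if $\cE$ has the same property.
\end{enumerate}
\end{theorem}

\begin{discussion}
\begin{enumerate}[label=(\alph*)]
\item By \eqref{eq:close}, \eqref{eq:basic} and \ref{F2}, we have $\tE^{(r,x)}(\varphi)\to\cE^x(\varphi(r+\cdot\,,X))$ as $\eps\to0$, for all $\varphi\in C_b(W_{1+d})$. Thus the space-time version of every Feller convex expectation is a limit of Feller convex expectations with linear first order generators. The field $b$ depends on $\eps$.
\item The change of clock cannot be omitted. Integral curves of a bounded field stay in a bounded set up to time $t$, so no continuous function of their position is a nondegenerate Gaussian variable.
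\item The idea of the proof is to fill space-time with a dense family of thin, steep walls, and to stop the clock while the path is inside a wall. The map $\Psi$ is a sum of staircases which rise only across walls. It therefore never sees the path move, yet it is injective because the walls are dense. Each step of a staircase solves a scalar equation of Peano type. This is the only place where the failure of \eqref{eq:osgood} is used.
\end{enumerate}
\end{discussion}

We first construct the clock and then the vector field.

\subsection{Walls and clocks}
Define $\vartheta(u):=c\int_0^{u\wedge1}g^{-1}(y^2)\,dy$, where $c$ is such that $\vartheta(1)=1$. This function is Lipschitz, positive on $(0,\infty)$ and convex on $[0,1]$. Moreover,
\begin{equation}\label{eq:theta}
\frac{\vartheta'(u)}{\vartheta(u)}\geq\frac1u\quad\text{on }(0,1),\qquad g(\vartheta(u))\leq u^2\quad\text{for small }u.
\end{equation}
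Fix an integer $k_0\geq2$. For $j\geq k_0$, take a width $\eta_j\in(0,1/4]$ and an integer frequency $\nu_j\geq2^j$. We define the \emph{phase}, the \emph{walls} and the \emph{brake} of level $j$ by
\[
\xi_j(r,x):=\nu_jr+2^jx,\qquad B_j:=\Z+[0,\eta_j],\qquad\theta_j(\xi):=\vartheta\big(\dist(\xi,B_j)/\eta_j\big),
\]
for $r,x,\xi\in\R$. For $k_0\leq k\leq\infty$ and $x\in\R^d$, let
\[
A_k(r,x):=\prod_{j=k_0}^k\prod_{i=1}^d\theta_j(\xi_j(r,x_i)),\qquad A_{k_0-1}:=1.
\]
The brakes are so flat that even a rough path comes to rest when it meets a wall.

\begin{lemma}\label{lem:flat}
Let $k\leq\infty$ and $w\in W^g$, let $s$ solve \eqref{eq:clock} for $A_k$, and put $M:=w\circ s$. If $\xi_j(r+t_0,M_i(t_0))\in B_j$ for some $i$ and some $j\leq k$, then $M'(t_0)$ exists and equals zero.
\end{lemma}

\begin{proof}
Let $m(u):=\sup_{|t-t_0|\leq u}|M(t)-M(t_0)|$, which tends to zero with $u$. For $|t-t_0|\leq u\leq1$, the phase at time $t$ is within $\nu_ju+2^jm(u)$ of $B_j$. Hence $|s(t)-s(t_0)|\leq\vartheta(C(u+m(u)))$ with $C:=\nu_j/\eta_j$. For $N\geq t_0+1$ and small $u$, \eqref{eq:theta} gives $m(u)\leq L_N(w)C^2(u+m(u))^2$. Thus $m(u)=o(u)$.
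\end{proof}

\begin{lemma}\label{lem:finite}
For finite $k$ and any choice of widths and frequencies, $A_k$ is an admissible speed.
\end{lemma}

\begin{proof}
As $A_k$ is continuous, existence follows from Peano's theorem. Continuous dependence follows from uniqueness and the Arzel\`a--Ascoli theorem. So let $s_1,s_2$ be solutions that agree up to $t_0$, with value $q_0$ there. We show that they agree slightly beyond $t_0$.

Let $J$ be the set of pairs $(j,i)$, $j\leq k$, with $\xi_j(r+t_0,w_i(q_0))\in B_j$. By Lemma~\ref{lem:flat}, along both solutions the phases indexed by $J$ have derivative $\nu_j>0$ at $t_0$. If one of them lies in $\Z+[0,\eta_j)$ at time $t_0$, it stays in $B_j$ for a short time, during which both solutions are constant.

Otherwise, all phases indexed by $J$ are at right endpoints of walls. This includes the case $J=\varnothing$. Then $A_k$ is positive along both solutions just after $t_0$. Their inverses $t_1,t_2$ are defined for $q$ slightly larger than $q_0$, tend to $t_0$ as $q\searrow q_0$, and solve
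\[
t'(q)=1/A_k\big(r+t(q),w(q)\big).
\]
If $J=\varnothing$, the right-hand side is Lipschitz in $t$ near $(t_0,q_0)$, and $t_1=t_2$ by Gronwall's lemma. If $J\neq\varnothing$, fix $q$ close to $q_0$ and let $t$ vary between $t_1(q)$ and $t_2(q)$. Phases increase in $t$, so those indexed by $J$ remain just to the right of their walls. By \eqref{eq:theta}, the corresponding factors of $A_k(r+t,w(q))$ have logarithmic $t$-derivative at least $\nu_j/\dist(\xi_j,B_j)$. This tends to infinity, uniformly in $t$, as $q\searrow q_0$. The finitely many other factors are Lipschitz and bounded away from zero. Hence $A_k(r+t,w(q))$ increases in $t$ on this range. It follows that $(t_1-t_2)^2$ is nonincreasing near $q_0$, and so it vanishes.
\end{proof}

Next, we bound the time lost at the walls.

\begin{lemma}\label{lem:occ}
Let $M$ be a continuous path in $\R^d$ on a time interval of length one, and put $o_j:=\sup\{|M(t)-M(t')|\colon|t-t'|\leq1/\nu_j\}$. The set of times at which $\theta_j(\xi_j(r+t,M_i(t)))<1$ for some $i$ has measure at most $d(3\eta_j+2^{j+1}o_j)$.
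\end{lemma}

\begin{proof}
Cut the interval into $\nu_j$ pieces of length $1/\nu_j$, and fix $i$. On a piece starting at $t_0$, the inequality forces $\nu_j(r+t)+2^jM_i(t_0)\in\Z+(-\eta_j-2^jo_j,\,2\eta_j+2^jo_j)$. The left-hand side runs through exactly one period. So this happens on a fraction of at most $3\eta_j+2^{j+1}o_j$ of the piece.
\end{proof}

Put $\kappa_j:=d\big(3\eta_j+2^{j+1}g(1/\nu_j)\big)$. By a \emph{clock} we mean any nondecreasing $1$-Lipschitz function $s$ with $s(0)=0$. Since $L_N(w\circ s)\leq L_N(w)$, the lemma shows that, for every clock and $k_0-1\leq k\leq l\leq\infty$,
\begin{equation}\label{eq:occ}
\int_0^N|A_k-A_l|\big(r+u,w(s(u))\big)\,du\leq NL_N(w)\sum_{j>k}\kappa_j.
\end{equation}

\begin{lemma}\label{lem:infinite}
The widths and frequencies can be chosen so that $\sum_j\kappa_j\leq\eps$, the speed $A_\infty$ is admissible, and all its clocks $s_{r,w}$ are unbounded.
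\end{lemma}

\begin{proof}
\emph{Step 1: Choice of parameters.} Suppose that the levels up to $k$ have been fixed. There is $\eps_k>0$ with the following property. Let $N\leq k$, and let $|r|$, $|w(0)|$ and $L_N(w)$ be at most $k$. Then any two clocks that satisfy \eqref{eq:clock} for $A_k$ on $[0,N]$, up to a uniform error $\eps_k$, differ by at most $1/k$ on $[0,N]$. Otherwise the Arzel\`a--Ascoli theorem would produce two distinct exact solutions, contrary to Lemma~\ref{lem:finite}. Inductively, we take $\eta_j$ so small and $\nu_j$ so large that
\[
\kappa_j\leq2^{-j}\min\big(\{\eps\}\cup\{\eps_k/k^2\colon k_0\leq k<j\}\big).
\]

\emph{Step 2: Uniqueness.} Fix $r$, $w\in W^g$ and $N$. By \eqref{eq:occ}, for all large $k$, every solution for $A_\infty$ solves the equation for $A_k$ on $[0,N]$ up to an error $\eps_k$. Two solutions thus differ there by at most $1/k$ for all large $k$.

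\emph{Step 3: Existence and continuity.} Let $(r_m,w_m)\to(r,w)$ in $\R\times K$ for a box $K$ with constants $c_N$. Let $s_m$ solve \eqref{eq:clock} for $(r_m,w_m)$ and $A_{l_m}$, where $l_m\to\infty$ and $l_m=\infty$ is allowed. Let $s$ be an accumulation point of $(s_m)$. By \eqref{eq:occ} and the continuity of $A_k$, the clock $s$ solves the equation for $A_k$ on $[0,N]$ up to an error $Nc_N\sum_{j>k}\kappa_j$. It therefore solves the equation for $A_\infty$ up to twice this error. Letting $k\to\infty$ shows that $s$ is an exact solution. Taking $l_m=m$ gives existence. Taking $l_m=\infty$ and using Step~2 gives continuity.

\emph{Step 4: Unboundedness.} Suppose that $s=s_{r,w}\leq N$ on $\R_+$. Then $M=w\circ s$ converges at infinity. Its oscillation $o_j$ on $[p,p+1]$ is at most $L_N(w)g(1/\nu_j)$ and tends to zero as $p\to\infty$. By Lemma~\ref{lem:occ} and dominated convergence,
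\[
\liminf_{p\to\infty}\big(s(p+1)-s(p)\big)\geq1-3d\sum_j\eta_j\geq1-\eps>0,
\]
a contradiction.
\end{proof}

\subsection{Staircases and the vector field}\label{sec:field}
The following construction works for any widths and frequencies. The integral $\int_0^\ell dy/\varrho(y)$ is finite by hypothesis, and it tends to infinity with $\ell$ by concavity. So there is a bounded sequence of numbers $\ell_j>0$ with
\begin{equation}\label{eq:ell}
2\int_0^{\ell_j/2}\frac{dy}{\varrho(y)}=\frac{\eta_j}{j^2\nu_j}.
\end{equation}
By separation of variables, the equation
\[
\nu_jh_j'=j^{-2}\varrho\big(\dist(h_j,\ell_j\Z)\big)
\]
has a nondecreasing $C^1$ solution which rises from $0$ to $\ell_j$ on $[0,\eta_j]$, is constant on $[\eta_j,1]$, and satisfies $h_j(\xi+1)=h_j(\xi)+\ell_j$. We have $|h_j(\xi)-\ell_j\xi|\leq\ell_j\leq\|h_j'\|$ and $\sum_j\nu_j\|h'_j\|<\infty$. As $\varrho$ is subadditive,
\begin{equation}\label{eq:hmod}
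\nu_j|h_j'(\xi)-h_j'(\xi')|\leq j^{-2}\varrho\big(|h_j(\xi)-h_j(\xi')|\big).
\end{equation}
Since $2^j\leq\nu_j$, the sum $S:=\sum_j2^j\ell_j$ is finite, and
\[
\psi(r,x):=\frac1S\sum_{j\geq k_0}\big(h_j(\xi_j(r,x))-\ell_j\nu_jr\big),\qquad r,x\in\R,
\]
is a $C^1$ function with bounded derivatives and $|\psi(r,x)-x|\leq2^{-k_0}$. Every summand is nondecreasing in $x$. Hence
\begin{equation}\label{eq:lower}
\begin{split}
S|\psi(r,x)-\psi(r,x')|&\geq|h_j(\xi_j(r,x))-h_j(\xi_j(r,x'))|\quad\text{for all }j,\\
S|\psi(r,x)-\psi(r,x')|&\geq\ell_j\quad\text{if }|x-x'|\geq2^{-j}.
\end{split}
\end{equation}
Thus $\psi(r,\cdot\,)$ is an increasing bijection, and
\[
\Psi(r,x):=\big(r,\psi(r,x_1),\dots,\psi(r,x_d)\big)
\]
is a homeomorphism of $\R^{1+d}$. We define $v\colon\R^2\to\R$ and the vector field $b$ by
\[
v(r,\psi(r,x)):=\partial_r\psi(r,x),\qquad b(r,y):=\big(1,v(r,y_1),\dots,v(r,y_d)\big).
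\]

\begin{lemma}\label{lem:field}
The field $b$ is bounded and $\varrho$-continuous. If $M=w\circ s$ is as in Lemma~\ref{lem:flat}, then, for all $i$ and all $j\leq k$,
\begin{equation}\label{eq:stair}
h_j\big(\xi_j(r+t,M_i(t))\big)-h_j\big(\xi_j(r,M_i(0))\big)=\int_0^t\nu_jh'_j\big(\xi_j(r+u,M_i(u))\big)\,du,\qquad t\geq0.
\end{equation}
If a continuous path $M$ satisfies \eqref{eq:stair} for all $i$ and $j$, then $t\mapsto\Psi(r+t,M(t))$ is an integral curve of $b$.
\end{lemma}

\begin{proof}
Boundedness is clear. Let $y=\psi(r,x)$ and $y'=\psi(r',x')$. By \eqref{eq:lower} and the Lipschitz continuity of $\psi$,
\[
|h_j(\xi_j(r,x))-h_j(\xi_j(r',x'))|\leq S|\psi(r,x)-\psi(r,x')|+\nu_j\|h_j'\|\,|r-r'|\leq C\big(|y-y'|+|r-r'|\big),
\]
with $C$ independent of $j$. Summing \eqref{eq:hmod} over $j$ shows that $v$ is $\varrho$-continuous.

To prove \eqref{eq:stair}, we compare derivatives. Near a time at which the phase is outside $B_j$, the left-hand side is constant and the integrand vanishes. At a time at which the phase is in $B_j$, we have $M'=0$ by Lemma~\ref{lem:flat}, and the chain rule applies. Finally, summing \eqref{eq:stair} over $j$ gives $\psi(r+t,M_i(t))-\psi(r,M_i(0))=\int_0^t\partial_r\psi(r+u,M_i(u))\,du$, which is the last claim.
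\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Take $k_0$ with $\sqrt d\,2^{-k_0}\leq\eps$, the speed $A_\infty$ from Lemma~\ref{lem:infinite}, and the corresponding $\Psi$ and $b$. The second bound in \eqref{eq:close} is \eqref{eq:occ} with $k=k_0-1$. By Proposition~\ref{prop:change}, $\cE_{A_\infty}$ is a Feller convex expectation. So is its image $\tE$ under the homeomorphism $\Psi$.

By Lemma~\ref{lem:field}, $\tE$ is carried by integral curves of $b$. For $f\in C^1_b(\R^{1+d})$, we have $f(X_t)=f(z)+t\langle b(z),\nabla f(z)\rangle+o(t)$, uniformly over the integral curves from $z$. This proves (i).

The Borel map $w\mapsto\Psi\circ Z_r(w)$ is injective on $W^g$. Indeed, its value determines $M=w\circ s$, hence $s(t)=\int_0^tA_\infty(r+u,M(u))\,du$, and hence $w$, because $s$ maps onto $\R_+$. By the Lusin--Souslin theorem, the map has a Borel image and a Borel inverse. Every bounded Borel or upper semianalytic function on $W^g$ is therefore of the form $w\mapsto\varphi(\Psi\circ Z_r(w))$ with $\varphi$ of the same kind. This gives (ii) and, together with Lemma~\ref{lem:max}, also (iii).
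\end{proof}

\section{Consequences for control representations}\label{sec:control}

We recall the relaxed control framework of \cite[Section~2.5]{CK}. Let $\Lambda$ be a compact metrizable space. Let $\mu(t,w,\lambda)$ and $\sigma(t,w,\lambda)$ be bounded, Borel and non-anticipative coefficients. A \emph{control rule} from $x$ is the law of a pair $(X,\mathfrak m)$, where $X_0=x$ and $\mathfrak m$ is a measure on $\R_+\times\Lambda$ whose first marginal is Lebesgue measure, such that
\begin{equation}\label{eq:mp}
f(X_t)-\int_0^t\!\int_\Lambda\Big(\langle\mu,\nabla f(X_u)\rangle+\tfrac12\tr\big[\sigma\sigma^*\nabla^2f(X_u)\big]\Big)\,\mathfrak m(du,d\lambda)
\end{equation}
is a martingale for every $f\in C^2_b(\R^n)$. Given a Borel running cost $h(t,w,\lambda)\geq0$, the \emph{value function} is $\cV^x(\varphi):=\sup_PE^P[\varphi(X)-\int h\,d\mathfrak m]$, with the supremum taken over all rules from $x$.

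\begin{proposition}\label{prop:nocontrol}
A Feller convex expectation that is carried by $C^1$ paths and is the value function of such a problem is deterministic. In particular, if $\cE$ in Theorem~\ref{thm:embed} is not deterministic, then $\tE$ is not a value function for any $(\Lambda,\mu,\sigma,h)$.
\end{proposition}

\begin{proof}
Let $P$ be a rule with finite expected cost. By \eqref{eq:dual}, the law of $X$ has finite penalty, so $X$ is $P$-a.s.\ of class $C^1$. The continuous martingales \eqref{eq:mp} then have finite variation and are constant. This holds almost surely for a countable family of functions $f$ that is $C^2$-dense on compact sets, and hence simultaneously for all $f$. So the Dirac mass at $P$-almost every $(w,\mathfrak m)$ is itself a rule. The supremum may thus be restricted to Dirac rules, which gives \eqref{eq:det}.
\end{proof}

Now let $h=0$, and let $\mu(x,\lambda)$ and $\sigma(x,\lambda)$ be bounded continuous functions of the current state and the action. The Hamiltonian is
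\begin{equation}\label{eq:H}
Hf(x):=\max_{\lambda\in\Lambda}\Big(\langle\mu(x,\lambda),\nabla f(x)\rangle+\tfrac12\tr\big[\sigma\sigma^*(x,\lambda)\nabla^2f(x)\big]\Big).
\end{equation}

\begin{theorem}\label{thm:osgood}
For $n\geq2$ and a modulus $\varrho$, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\varrho$ satisfies Osgood's condition \eqref{eq:osgood}.
\item Whenever $\mu$ is $\varrho$-continuous and $\sigma$ is Lipschitz in $x$, uniformly in $\lambda$, the following holds. If a Markovian, homogeneous, continuity preserving convex expectation on $C(\R;\R^n)$, in the sense of \cite{CK}, has generator $H$, and $(t,x)\mapsto T_tf(x)$ is continuous for all $f\in C_b(\R^n)$, then it coincides with $\cV$.
\end{enumerate}
If \textup{(i)} fails, then \textup{(ii)} already fails for sublinear expectations, with $\sigma=0$ and $\Lambda$ a single point.
\end{theorem}

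\begin{proof}
The implication (i) $\Rightarrow$ (ii) uses classical arguments and is proved in Appendix~\ref{app}. If (i) fails, apply Theorem~\ref{thm:embed} with $d=n-1$ to a $G$-Brownian motion in the first coordinate, keeping the other coordinates constant. By Discussion~\ref{disc:CK}(a), $\tE$ satisfies the hypotheses of (ii) with $\mu=b$ and $\sigma=0$. By Proposition~\ref{prop:nocontrol}, it differs from $\cV$.
\end{proof}

\section{Thresholds for H\"older continuous semigroups}\label{sec:holder}

We call a Feller convex expectation \emph{$\gamma$-regular} if, for every bounded Lipschitz function $f$ and every $N$, the functions $T_tf$, $t\leq N$, are $\gamma$-H\"older with a common constant.

\begin{theorem}\label{thm:holder}
Let $\beta,\gamma\in(0,1)$. Consider $\gamma$-regular Feller convex expectations on $\R^n$ with generator $\langle b,\nabla\rangle$, where $b$ is bounded and $\beta$-H\"older.
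\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\beta+\gamma>1$, then for each such expectation, $\cE^z$ is the evaluation at the unique integral curve from $z$.
\item If $\beta+2\gamma\geq1$, each such expectation is deterministic.
\item If $\beta+\gamma<1$, there is such an expectation on $\R$ that is sublinear but not linear.
\item If $\beta+2\gamma<1$, there is one field $b$ on $\R^2$ that admits a linear and a nonlinear sublinear expectation of this kind, neither of which is deterministic. In particular, neither is a value function in the sense of Section~\ref{sec:control}.
\end{enumerate}
\end{theorem}

We start by locating the paths. For sublinear semigroups, compare \cite[Corollary~4.8]{PCP}. Let $F_t(z)$ be the compact set of points reached at time $t$ by integral curves of $b$ from $z$.

\begin{lemma}\label{lem:funnel}
If $b$ is bounded and uniformly continuous, every Feller convex expectation with generator $\langle b,\nabla\rangle$ is carried by the integral curves of $b$.
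\end{lemma}

\begin{proof}
Let $f$ be bounded and Lipschitz, and take Lipschitz fields $b_m$ with $\|b-b_m\|\leq1/m$. By Lemma~\ref{lem:visc}, $T_tf$ is a viscosity subsolution of $\partial_tu=\langle b_m,\nabla u\rangle+|\nabla u|/m$. By comparison (Lemma~\ref{lem:comp}), it is dominated by the value function of this equation, which is the maximum of $f(w(t))$ over all curves with $w(0)=z$ and $|\dot w-b_m(w)|\leq1/m$. Letting $m\to\infty$, the Arzel\`a--Ascoli theorem gives $T_tf(z)\leq\max_{F_t(z)}f$.

Take $f=a(\dist(\,\cdot\,,F_t(z))\wedge1)$ and let $a\to\infty$. This shows that $P(X_t\in F_t(z))=1$ whenever $\alpha(z,P)<\infty$. By \ref{F3}, we get $\cE^z(a\1_{\{X_u\notin F_{u-t}(X_t)\}})=0$ for all $a>0$ and $t<u$. So under every measure of finite penalty, almost surely $X_u\in F_{u-t}(X_t)$ for all rational $t<u$. For such a path, $X_u-X_t=(u-t)b(X_t)+o(u-t)$ uniformly, and hence it is an integral curve.
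\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}\,\textup{(i), (ii)}]
The distance $D$ between two integral curves satisfies $D'\leq CD^\beta$, so $F_h(z)$ has diameter at most $Ch^{1/(1-\beta)}$. Fix a horizon $N>0$. For bounded Lipschitz $f$, put $Y^f_t:=T_{N-t}f(X_t)$, $t\leq N$. By Lemma~\ref{lem:funnel} and the semigroup property, along any integral curve both $Y^f_t$ and $Y^f_{t+h}$ lie between the minimum and the maximum of $T_{N-t-h}f$ on $F_h(X_t)$. Therefore,
\begin{equation}\label{eq:inc}
|Y^f_{t+h}-Y^f_t|\leq Ch^{\gamma/(1-\beta)}.
\end{equation}
If $\beta+\gamma>1$, the exponent exceeds one and $Y^f$ is constant. Then $f(X_N)=T_Nf(z)$ along every integral curve from $z$, for all $f$ and $N$. This proves (i).

If $\beta+2\gamma\geq1$, the exponent is at least $1/2$. Let $f_1,f_2$ be bounded and Lipschitz, put $f:=f_1\vee f_2$, and let $P$ be a maximizer for $\cE^z(f(X_N))$. By Lemma~\ref{lem:super}, $Y^{f_i}-Y^f$ is a bounded continuous $P$-supermartingale. By \eqref{eq:inc}, its paths have finite $2$-variation, where the supremum is taken over all partitions. The same then holds for the martingale part of its Doob--Meyer decomposition. By a theorem of L\'evy, Brownian motion almost surely has infinite $2$-variation in this sense on every interval; see \cite{Taylor}. By the Dambis--Dubins--Schwarz theorem, the martingale part is constant. Hence $Y^{f_i}-Y^f$ is nonincreasing, and $P$-a.s.
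\[
T_Nf(z)-T_Nf_i(z)\leq f(X_N)-f_i(X_N),\qquad i=1,2.
\]
On each path one of the two right-hand sides vanishes. Thus $T_N(f_1\vee f_2)=T_Nf_1\vee T_Nf_2$.

By \eqref{eq:basic}, this identity extends to $f_1,f_2\in C_b(\R^n)$. By \ref{F3} and induction, $\cE^z$ preserves maxima of bounded continuous functions of finitely many coordinates. These approximate every element of $C_b(W_n)$ boundedly and uniformly on compact sets. Now \eqref{eq:basic} and Lemma~\ref{lem:max} give (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}\,\textup{(iii)}]
We make the delay on the zero set of a scalar field uncertain; such delays are studied in \cite{BMN}. The open set $O:=\bigcup_{j\geq2}2^{-j}(\Z+(0,j^{-2}))$ is dense, and its periodic complement $\Gamma$ has positive measure. Put
\[
\phi(x):=\int_0^x\dist(x',\Gamma)^{\beta/(1-\beta)}\,dx',\qquad b(y):=\phi'(\phi^{-1}(y))=\Big(\frac{\dist(y,\phi(\Gamma))}{1-\beta}\Big)^\beta.
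\]
Then $\phi$ is a Lipschitz homeomorphism, and $b$ is bounded and $\beta$-H\"older. On an interval of length $2^{1-j}$, the function $\phi$ increases by at least $c(2^{-j}j^{-2})^{1/(1-\beta)}$. As $\gamma<1-\beta$, the inverse $\phi^{-1}$ is $\gamma$-H\"older at distances up to one.

For measurable $0\leq m\leq\1_\Gamma$, define $w_{x,m}$ by $\int_x^{w_{x,m}(t)}(1+m(x'))\,dx'=t$. This path depends continuously on $m$ in the weak$^*$ topology, for which the set of all $m$ is compact. Moreover, $|w_{x,m}-w_{x',m}|\leq2|x-x'|$, and the family of these paths is stable under shifts and concatenation. Hence $\cE^{\phi(x)}(\varphi):=\sup_m\varphi(\phi\circ w_{x,m})$ is a $\gamma$-regular sublinear Feller expectation. It is not linear, because $m=0$ and $m=\1_\Gamma$ give different paths. Each $w_{x,m}$ has speed one in $O$, and $\phi'=0$ on $\Gamma$. So all paths $\phi\circ w_{x,m}$ are integral curves of $b$, and the generator is $b\,\partial_y$.
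\end{proof}

For (iv), the parameters of Lemma~\ref{lem:infinite} grow too quickly. We use explicit parameters instead and pass to the limit by compactness. The uniform estimate comes from a coupling of one-dimensional martingales, as used by Hobson \cite{Hobson} and Lowther \cite{Lowther}.

\begin{proof}[Proof of Theorem~\ref{thm:holder}\,\textup{(iv)}]
\emph{Step 1: The field.} Choose $\chi<1/2$ with $\gamma<\chi(1-\beta)$. In Section~\ref{sec:embed}, take
\[
d=1,\qquad g(h)=h^\chi,\qquad\varrho(y)=y^\beta,\qquad\eta_j=j^{-2},\qquad\nu_j=\big\lceil(j^22^j)^{1/\chi}\big\rceil,
\]
with $k_0$ to be chosen in Step~4. Then $\kappa_j\leq5j^{-2}$. By Lemma~\ref{lem:field}, $b$ is bounded and $\beta$-H\"older. By \eqref{eq:ell}, $\ell_j=c(j^4\nu_j)^{-1/(1-\beta)}\geq c'2^{-j/\gamma}$. Together with \eqref{eq:lower} and the Lipschitz continuity of $\psi$, this shows that $\Psi^{-1}$ is $\gamma$-H\"older at distances up to one.

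\emph{Step 2: A uniform estimate.} Let $\cE$ be $G$-Brownian motion with variance interval $[1,1]$ or $[1,2]$. For finite $k$, Lemma~\ref{lem:finite} and Proposition~\ref{prop:change} give a sublinear Feller expectation $\cE_{A_k}$ on $\R^2$. Denote its semigroup by $T^k$ and its compact convex sets of representing measures by $\cU_k(r,x)$. The variables $s_{r,\cdot}(t)$ are bounded stopping times of the completed filtration, and they are $1$-Lipschitz in $t$. So under every measure in $\cU_k(r,x)$, the second coordinate $M$ is a continuous martingale with $d\langle M\rangle_t\leq2\,dt$.

Let $f$ be bounded and Lipschitz, and put $U(u,x):=T^k_{t-u}f(r+u,x)$ for $u\leq t$. Let $Q\in\cU_k(r,x)$ be a maximizer for $f(X_t)$, and take any $Q'\in\cU_k(r,x')$. Lemma~\ref{lem:super}, applied with $\varphi=0$ and with $\varphi'=0$, shows that the continuous process $U(u,M_u)$ is a $Q'$-supermartingale and a $Q$-martingale. Under $Q\otimes Q'$, let $\tau$ be the minimum of $t$ and the first meeting time of the two copies $M,M'$. The martingale $M-M'$ does not change sign before $\tau$. Hence
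\[
T_t^kf(r,x)-T^k_tf(r,x')\leq E\big[U(\tau,M_\tau)-U(\tau,M'_\tau)\big]\leq\Lip(f)\,E|M_\tau-M'_\tau|=\Lip(f)\,|x-x'|.
\]
Next, $T^k_{t+h}f(r,x)=T^k_h(T^k_tf)(r,x)$ is within $\Lip(f)\sqrt{2h}$ of $T^k_tf(r+h,x)$, by the estimate just proved. It is also within $\Lip(f)(h+\sqrt{2h})$ of $T^k_tf(r,x)$. Therefore, for $|r-r'|\leq1$,
\begin{equation}\label{eq:uniform}
|T^k_tf(r,x)-T^k_tf(r',x')|\leq\Lip(f)\big(|x-x'|+4|r-r'|^{1/2}\big).
\end{equation}

\emph{Step 3: The limit.} By \eqref{eq:uniform} and uniform approximation with Lipschitz functions, $T^k_t$ maps functions with a given bound and modulus of continuity to functions with a modulus that does not depend on $k$. By \ref{F3} and induction, the maps $z\mapsto\cE_{A_k}^z(\varphi)$ are equicontinuous whenever $\varphi$ is a bounded Lipschitz function of finitely many coordinates. The sets $\cU_k(z)$ are uniformly tight for all $k$ and bounded $z$. By \eqref{eq:basic} and a diagonal argument, there is one subsequence along which $\cE^z_{A_k}(\varphi)$ converges, locally uniformly in $z$, for all $\varphi\in C_b(W_2)$.

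For fixed $z$, the limit is the support function of any Hausdorff accumulation point $\cU(z)$ of the sets $\cU_k(z)$ along this subsequence. The set $\cU(z)$ is compact and convex, so $\cE_*^z(\varphi):=\sup_{Q\in\cU(z)}E^Q[\varphi]$ satisfies \ref{F1} and \ref{F2}. By \eqref{eq:basic}, for $\varphi\in C_b(W_2)$ and $w_k\to w$, we have $(\cE_{A_k})_t\varphi(w_k)\to(\cE_*)_t\varphi(w)$ along the subsequence. The convergence is thus uniform on compact sets, and \ref{F3} passes to the limit.

For each $j$, the paths $(r+\cdot\,,M)$ satisfying \eqref{eq:stair} form a closed set. It carries $\cE_{A_k}$ for $k\geq j$, and hence it carries $\cE_*$. By Lemma~\ref{lem:field}, the image of $\cE_*$ under $\Psi$ is carried by integral curves of $b$, so it has generator $\langle b,\nabla\rangle$. Its semigroup is $f\mapsto T^*_t(f\circ\Psi)\circ\Psi^{-1}$, where $T^*$ is the semigroup of $\cE_*$. Now $T^*$ inherits \eqref{eq:uniform}, the map $\Psi$ is Lipschitz and leaves $r$ unchanged, and $\gamma<1/2$. By Step~1, the image is $\gamma$-regular.

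\emph{Step 4: Nontriviality.} By \eqref{eq:occ}, the clocks of all $A_k$ satisfy $1-s(1)\leq5L_1(w)\sum_{j\geq k_0}j^{-2}$. So for every bounded Lipschitz function $f$ of the second coordinate, $T^*_1f(0,0)\to\cE^0(f(X_1))$ as $k_0\to\infty$, whichever subsequences are chosen. For large $k_0$, the test functions given after Lemma~\ref{lem:max} show that neither limit is deterministic. The limit for $[1,1]$ is linear. The limit for $[1,2]$ is not linear when $k_0$ is large, since $\cE^0(f(X_1))+\cE^0(-f(X_1))>0$ for a high truncation $f$ of $|x|$. Proposition~\ref{prop:nocontrol} gives the last assertion.
\end{proof}

\section{Relation to other non-uniqueness results}\label{sec:related}

On the line, Bressan, Mazzola and Nguyen \cite{BMN} classify the linear Markov semigroups carried by a scalar equation. Randomness enters only through waiting and branching at countably many points. Moreover, by a result of \c{C}inlar and Jacod discussed in \cite{Sal}, a real-valued continuous Hunt process of finite variation is deterministic. The plane is thus the smallest space that can contain our copy of Brownian motion.

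In the language of \cite{PCP}, Theorem~\ref{thm:embed} concerns one fibre of the map that sends a semigroup to its local generator. That paper describes the greatest element of such a fibre among the sublinear semigroups on upper semicontinuous functions. We show that the Feller part of the fibre over a transport operator can contain the whole ordered family of sublinear Feller expectations with a given gauge in one dimension less. The same holds for convex expectations.

Random solutions of deterministic equations are known in turbulence as spontaneous stochasticity \cite{BGK}. For divergence-free fields, Colombo and Kumar \cite{CoKu} and Liss, Luan and Tan \cite{LLT} proved that Osgood's condition is sharp for uniqueness in the continuity equation and for the absence of anomalous dissipation. The line $\beta+2\gamma=1$ is the Obukhov--Corrsin relation for passive scalars; see \cite{DEIJ,CCS}. These works concern weak solutions of linear equations. Our fields are compressible, and our statements concern nonlinear Feller semigroups, defined at every point of the state space.

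We leave open whether Theorem~\ref{thm:holder} has a nonlinear example on the line $\beta+\gamma=1$. We have also not tried to weaken the Lipschitz condition on $\sigma$ in Theorem~\ref{thm:osgood}.

\appendix
\section{On viscosity solutions under Osgood's condition}\label{app}

This appendix combines the doubling of variables from \cite{CIL} with the usual test function for Osgood's lemma. Throughout, $H$ is as in \eqref{eq:H}.

\begin{lemma}\label{lem:visc}
Let $T$ be the semigroup of a Markovian homogeneous convex expectation with generator $H$. If $f\in C_b(\R^n)$ and $u(t,x):=T_tf(x)$ is continuous, then $u$ is a viscosity solution of $\partial_tu=Hu$.
\end{lemma}

\begin{proof}
Let $(a,p,\Sigma)$ be a parabolic superjet of $u$ at $(t,x)$ with $t>0$, and let $\delta>0$. As $u$ is bounded, there is $F\in C_b^\infty(\R^n)$ with $F(x)=u(t,x)$, $\nabla F(x)=p$ and $\nabla^2F(x)=\Sigma+\delta\operatorname{Id}$, such that $u(t-h,\cdot\,)\leq F-(a-\delta)h$ for all small $h>0$. Applying $T_h$ gives $F(x)\leq T_hF(x)-(a-\delta)h$, and so $a-\delta\leq HF(x)$. Now let $\delta\to0$. Subjets are treated in the same way.
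\end{proof}

\begin{lemma}\label{lem:comp}
Let $\varrho$ satisfy \eqref{eq:osgood}, let $\mu,\sigma$ be as in Theorem~\ref{thm:osgood}\textup{(ii)}, and let $f$ be bounded and Lipschitz. There is a constant $C$ such that, for every $\delta>0$, some $\iota>0$ has the following property. Let $\mu'$ be continuous with $\|\mu-\mu'\|\leq\iota$, and let $H_1,H_2$ be the Hamiltonians of $(\mu,\sigma)$ and $(\mu',\sigma)$, in either order. If $u_1$ is a subsolution for $H_1$ and $u_2$ is a supersolution for $H_2$, both bounded and continuous with initial value $f$, then $u_1-u_2\leq\delta(\Lip(f)+Ct)$.
\end{lemma}

\begin{proof}
Replacing $\varrho(y)$ by $\varrho(y)+y$, which preserves \eqref{eq:osgood}, we may assume $\varrho(y)\geq y$. The function $\bar\varrho(q):=\sqrt q\,\varrho(\sqrt q)$ is increasing and satisfies $\int_0^1dq/\bar\varrho(q)=\infty$. It is concave, being an infimum of functions $a\sqrt q+a'q$ with $a,a'\geq0$. Choose $\iota$ so small that the concave function
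\[
p(q):=\delta\int_0^q\frac{dq'}{\bar\varrho(q')+\iota^2}
\]
satisfies $p(\delta^2)\geq2\|f\|$. Then $f(x)-f(y)\leq\delta\Lip(f)+p(|x-y|^2)$. Writing $\mu_i$ for the drift of $H_i$, we have
\begin{equation}\label{eq:structure}
2\langle x-y,\mu_1(x,\lambda)-\mu_2(y,\lambda)\rangle+3|\sigma(x,\lambda)-\sigma(y,\lambda)|^2\leq C\big(\bar\varrho(|x-y|^2)+\iota^2\big),
\end{equation}
where $C$ depends only on $\mu$ and $\sigma$. Suppose that the claim fails for this $C$. Then, for some $N,\zeta'>0$ and all small $\zeta>0$, the function
\[
u_1(t,x)-u_2(t,y)-p(|x-y|^2)-\delta(\Lip(f)+Ct)-\frac{\zeta'}{N-t}-\zeta\Big(\sqrt{1+|x|^2}+\sqrt{1+|y|^2}\Big)
\]
has a positive maximum on $[0,N)\times\R^{2n}$, necessarily at a positive time. By concavity, this point remains a maximum when $p$ is replaced by its tangent there. The penalization is then quadratic in $x-y$. The parabolic theorem on sums \cite[Theorem~8.3]{CIL} and \eqref{eq:structure} give
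\[
C\delta+\zeta'/N^2\leq Cp'(|x-y|^2)\big(\bar\varrho(|x-y|^2)+\iota^2\big)+O(\zeta)=C\delta+O(\zeta).
\]
This is impossible for small $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:osgood}, \textup{(i)} $\Rightarrow$ \textup{(ii)}]
Mollification in $x$ gives Lipschitz drifts $\mu_m$ with $\|\mu_m-\mu\|\to0$. Let $V^m$ and $V$ be the semigroups of the control problems for $(\mu_m,\sigma)$ and $(\mu,\sigma)$, and let $f$ be bounded and Lipschitz. For Lipschitz coefficients, $V_t^mf(x)$ is a bounded continuous viscosity solution of the associated equation \cite{EKNJ,FS}. By Lemmas~\ref{lem:visc} and~\ref{lem:comp}, $V^m_tf\to T_tf$.

Any sequence of rules from $x$ for the drifts $\mu_m$ is tight. Passing to the limit in \eqref{eq:mp} shows that its accumulation points are rules for $\mu$. Thus $T_tf\leq V_tf$. Conversely, take a rule for $\mu$. By \cite[Theorem~IV-2]{EM}, on an extension of the space, $X$ solves a stochastic equation driven by martingale measures with intensity $\mathfrak m$. Let $X^m$ solve the same equation with drift $\mu_m$. By It\^o's formula, \eqref{eq:structure} and Jensen's inequality, $e_m(t):=E|X_t-X^m_t|^2$ satisfies
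\[
e_m'\leq C\big(\bar\varrho(e_m)+\|\mu-\mu_m\|^2\big),\qquad e_m(0)=0.
\]
Since $\int_0^1dq/\bar\varrho(q)=\infty$, we get $e_m(t)\to0$. Hence $V_tf\leq T_tf$.

By continuity from above, $T=V$ on $C_b(\R^n)$. The value function $\cV$ is a homogeneous convex expectation by \cite[Theorems~2.21, 2.22]{CK}. It is Markovian by definition, and it is continuity preserving because this property depends only on the semigroup. By \cite[Theorem~4.4]{CK}, two convex expectations on continuous paths with these properties and the same semigroup agree on all bounded upper semianalytic functions.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bartl} D.~Bartl. Conditional nonlinear expectations. \emph{Stochastic Process. Appl.}, 130:785--805, 2020.

\bibitem{BGK} D.~Bernard, K.~Gaw\k{e}dzki, and A.~Kupiainen. Slow modes in passive advection. \emph{J. Stat. Phys.}, 90:519--569, 1998.

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

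\bibitem{BMN} A.~Bressan, M.~Mazzola, and K.~T. Nguyen. Markovian solutions to discontinuous ODEs. arXiv:2009.05594.

\bibitem{CJ} E.~\c{C}inlar and J.~Jacod. Representation of semimartingale Markov processes in terms of Wiener processes and Poisson random measures. In \emph{Seminar on Stochastic Processes, 1981}. Birkh\"auser, 1981.

\bibitem{CCS} M.~Colombo, G.~Crippa, and M.~Sorella. Anomalous dissipation and lack of selection in the Obukhov--Corrsin theory of scalar turbulence. \emph{Ann. PDE}, 9, 2023.

\bibitem{CoKu} R.~Colombo and A.~Kumar. Sharpness of the Osgood criterion for the continuity equation with divergence-free vector fields. arXiv:2601.12096.

\bibitem{CIL} M.~G. Crandall, H.~Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.

\bibitem{CK} D.~Criens and M.~Kupper. Representation theorems for convex expectations and semigroups on path space. arXiv:2503.10572. Numbering follows the revised version containing the Laplace principle.

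\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.

\bibitem{DEIJ} T.~D. Drivas, T.~M. Elgindi, G.~Iyer, and I.-J. Jeong. Anomalous dissipation in passive scalar transport. \emph{Arch. Ration. Mech. Anal.}, 243:1151--1180, 2022.

\bibitem{EM} N.~El~Karoui and S.~M\'el\'eard. Martingale measures and stochastic calculus. \emph{Probab. Theory Related Fields}, 84:83--101, 1990.

\bibitem{EKNJ} N.~El~Karoui, D.~Nguyen, and M.~Jeanblanc-Picqu\'e. Compactification methods in the control of degenerate diffusions: existence of an optimal control. \emph{Stochastics}, 20:169--219, 1987.

\bibitem{FS} W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, 2nd edition, 2006.

\bibitem{Hobson} D.~G. Hobson. Volatility misspecification, option pricing and superreplication via coupling. \emph{Ann. Appl. Probab.}, 8:193--205, 1998.

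\bibitem{LLT} K.~L. Liss, K.~Luan, and C.~Tan. Sharpness of the Osgood threshold for anomalous dissipation and non-uniqueness in passive scalar transport. arXiv:2611.24784.

\bibitem{Lowther} G.~Lowther. Limits of one-dimensional diffusions. \emph{Ann. Probab.}, 37:78--106, 2009.

\bibitem{NVH} M.~Nutz and R.~van Handel. Constructing sublinear expectations on path space. \emph{Stochastic Process. Appl.}, 123:3100--3121, 2013.

\bibitem{PCP} J.~Park, D.~Criens, and H.~Park. Sublinear Markov semigroups beyond uniqueness. arXiv:2609.37881.

\bibitem{Peng} S.~Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.

\bibitem{Sal} T.~S. Salisbury. An increasing diffusion. In \emph{Seminar on Stochastic Processes, 1984}. Birkh\"auser, 1986.

\bibitem{Taylor} S.~J. Taylor. Exact asymptotic estimates of Brownian path variation. \emph{Duke Math. J.}, 39:219--241, 1972.

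\end{thebibliography}

\end{document}
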